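\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{plain}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bF}{\mathbf{\Phi}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\allowdisplaybreaks

\begin{document}

\title{On the Cost of Lost Acknowledgements in Multi-channel Opportunistic Access: A Divisibility Dichotomy}
\author{Claude}
\date{Autonomous unpublished manuscript}
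\maketitle

\begin{abstract}
We consider a transmitter and a receiver that each tune to $k$ of $N>k$ identical, positively correlated two-state Markov channels, with imperfect sensing and no control channel. We assume a bound on the false alarm rate and a slope condition on the utility, which is automatic for throughput. Myopic sensing is then optimal if acknowledgements are reliable. We determine what the best protocol loses when the acknowledgement of a slot is erased with probability $\eta$, for a fixed system as $\eta\to0$. For protocols that select channels from acknowledgements, the answer depends on whether $k$ divides $N$. If it does not, a suitable tie-breaking rule lets the myopic policy resynchronize by itself, and the optimal loss is $\Theta(\eta)$. If it does, one erasure can silence any myopic protocol forever, and the optimal loss is $(\Gamma+o(1))\,\eta\ln(1/\eta)$ with a constant $\Gamma>0$ that we identify. The lower bounds allow arbitrary packet headers and shared randomness. When $k$ divides $N$, and under a slightly stronger false alarm bound, we also find the constant for protocols that use the transmitter's private sensing outcomes. These outcomes speed up recovery but do not remove the logarithm.
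\end{abstract}

\begin{IEEEkeywords}
Restless multi-armed bandit, myopic policy, imperfect sensing, lost acknowledgements, transceiver synchronization
\end{IEEEkeywords}

\section{Introduction}

A user who can sense only $k$ of $N$ Markov channels per slot faces a restless bandit problem. For identical, positively correlated channels and an imperfect detector, Wang, Chen, Liu and Al Agha~\cite{WCLA} gave closed-form conditions under which the myopic policy, which takes the $k$ channels most likely to be good, is optimal. Their beliefs are driven by acknowledgements (ACKs) and not by the detector output. There is a practical reason for this. Without a control channel, the receiver must compute the same channels as the transmitter, and the ACK is the one observation they share~\cite{CZS,ZK}. It is shared, however, only if it is never lost. Unnikrishnan and Veeravalli~\cite{UV} objected that hidden terminals make ACKs unreliable, and they turned to a control channel instead.

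For $k=1$ the danger is easy to see. The myopic policy stays after a success and moves to the next channel after a failure. If one ACK is lost, the receiver stays and the transmitter moves. Both then see only failures and circle the channels one step apart forever. The multi-channel policy of~\cite{WCLA} has more freedom, because channels acknowledged together have equal beliefs and can be ranked in any order at no cost. We ask whether this freedom can make the myopic policy repair itself, and what the best protocol loses when it cannot. Two features make the question different from the usual analysis.
\begin{itemize}
\item After a loss the two ends have different histories, and neither knows it. There is no common belief vector on which to run a dynamic program.
\item What each end sees after a loss can also occur in normal operation. Any recovery action is therefore sometimes taken needlessly, and we must know the price of every departure from myopic behavior.
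\end{itemize}

We work with a fixed system satisfying the conditions of~\cite{WCLA} at discount factor one, taken with strict inequality. Let the feedback of a slot be erased with probability $\eta\to0$, and let channels be selected from ACKs. We prove the following.
\begin{itemize}
\item A protocol that is exactly myopic and always recovers from one erasure exists if and only if $k\nmid N$ (Theorem~\ref{th:struct}).
\item The optimal loss in long-run utility is $\Theta(\eta)$ if $k\nmid N$, and $(gq/I+o(1))\,\eta\ln(1/\eta)$ if $k\mid N$ (Theorem~\ref{th:main}). Here $g$ is the utility without erasures, $q$ is the frequency of the slots in which an erasure is fatal, and $I$ is the rate at which silence becomes implausible.
\end{itemize}
Theorem~\ref{th:main} also covers erasure probabilities that depend on the number of packets acknowledged. For $k\mid N$ and a slightly smaller false alarm rate, it covers transmitters that use their sensing outcomes as well.

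Section~\ref{sec:model} formulates the problem. Section~\ref{sec:analysis} develops the analysis, states the theorems and discusses them. Section~\ref{sec:related} reviews related work and Section~\ref{sec:conclusion} concludes. The longer proofs are in the appendices.

\section{Problem Formulation}\label{sec:model}

\subsection{Multi-channel Access with Unreliable Acknowledgements}

Let $1\le k<N$ and $m\triangleq\lceil N/k\rceil$. The channel states $S_i(t)\in\{0,1\}$, with $1$ meaning good, are independent Markov chains with transition matrix $[p_{ij}]$. We write
\[
a\triangleq p_{01},\qquad b\triangleq p_{11},\qquad \lambda\triangleq b-a,\qquad \pi\triangleq a/(1-\lambda),
\]
and assume $0<a<b<1$. The initial probabilities of the good state lie in $[a,b]$.

The detector output $S_i'(t)$ has false alarm rate $\epsilon=\PP(S'_i=0\mid S_i=1)$ and miss detection rate $\delta=\PP(S'_i=1\mid S_i=0)\in(0,1)$. Errors are independent across channels and slots. Put $X_i(t)\triangleq S_i(t)S'_i(t)$. These variables are defined for every channel, whether or not it is sensed. A sensed channel \emph{succeeds} if $X_i(t)=1$ and \emph{fails} otherwise.

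In slot $t$ the transmitter senses a set $\cA(t)$ of $k$ channels and sends a packet on each one sensed good. The receiver listens to a set $\cB(t)$ of $k$ channels. The packets delivered are those on
\[
\cE(t)\triangleq\{i\in\cA(t)\cap\cB(t):X_i(t)=1\}.
\]
If $|\cE(t)|=j\ge1$, the receiver sends a \emph{reply}, which is lost with probability $\eta_j$ independently of everything else. Put $\eta\triangleq\max_j\eta_j$. A single block ACK gives $\eta_j=\eta$. Repeating the reply on every delivered channel, with independent erasures, gives $\eta_j=\eta^j$.

The receiver observes only the delivered packets. The transmitter observes the replies that arrive, and a signal $U_i(t)$ for each $i\in\cA(t)$. We consider two cases.
\begin{itemize}
\item \emph{ACK-driven:} $U_i\equiv0$, so the detector only decides whether to send, as in~\cite{WCLA}. Put $\delta_*\triangleq0$.
\item \emph{Sensing-aware:} $U_i=S'_i$. Put $\delta_*\triangleq\delta$. We treat this case only when $k\mid N$.
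\end{itemize}
A \emph{protocol} lets each end choose its channels from its own observations and a shared random seed. Packet headers and replies may carry everything their sender has observed.

The utility of a slot is $f(|\cE(t)|)$, where $f$ is nondecreasing and $f(0)=0$. The \emph{value} of a protocol is
\[
R\triangleq\limsup_{T\to\infty}\frac1T\,\E\sum_{t=1}^Tf(|\cE(t)|),
\]
and $R^*$ is the supremum of $R$ over protocols.

Let $F(\omega_1,\dots,\omega_k)$ be the mean of $f$ at a sum of independent Bernoulli variables with means $(1-\epsilon)\omega_i$. It is symmetric, nondecreasing and affine in each argument, hence regular in the sense of~\cite{WCLA}. Let $\Delta_{min}$ and $\Delta_{max}$ be the extreme values of $F(1,\cdot)-F(0,\cdot)$ on $[0,1]^{k-1}$. \emph{Throughout the paper} we assume
\begin{gather}
\epsilon<(1-\delta_*)\frac{a(1-b)}{b(1-a)},\tag{C1}\\
\kappa\triangleq\Delta_{min}-\Delta_{max}\Big[(1-\epsilon)(1-a)+\frac{\epsilon\lambda}{1-(1-\epsilon)\lambda}\Big]>0.\tag{C2}
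\end{gather}
In the ACK-driven case these are the conditions of~\cite[Theorem~1]{WCLA} at $\beta=1$, with strict inequality. For throughput, $f(j)=j$, (C2) follows from (C1). Indeed $\lambda\le b(1-a)$ gives $\epsilon\lambda<a(1-b)\le a(1-\lambda)$, so the bracket is less than $1$.

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $N,k,a,b,\epsilon,\delta$ and $f$.

\subsection{Beliefs and Myopic Protocols}

Let $\cG_t$ be generated by the seed and by the following data from the slots before $t$: the pairs $(X_i,U_i)$ on the sensed channels, and which replies were lost. This includes all that either end knows, so $\cA(t)$ and $\cB(t)$ are $\cG_t$-measurable. Given $\cG_t$, the states $S_i(t)$ are independent. Their means form the \emph{belief vector} $\Omega(t)=(\omega_i(t))\in[a,b]^N$. With
\[
\tau(\omega)\triangleq a+\lambda\omega,\qquad
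\varphi(\omega)\triangleq\frac{\epsilon\omega}{\epsilon\omega+(1-\delta_*)(1-\omega)},
\]
Bayes' rule gives
\begin{equation}\label{eq:update}
\omega_i(t+1)=\begin{cases}
b,& i\in\cA(t),\ X_i=1\quad\text{(success)},\\
\tau(\omega_i(t)),& i\notin\cA(t),\\
\tau(\varphi(\omega_i(t))),& i\in\cA(t),\ X_i=0,\ U_i=0\quad\text{(plain failure)},\\
a,& i\in\cA(t),\ X_i=0,\ U_i=1\quad\text{(collision)}.
\end{cases}
\end{equation}
The last line occurs only in the sensing-aware case. We write $\Omega^\downarrow$ for $\Omega$ in decreasing order.

\begin{definition}
A protocol is \emph{myopic} if, when no reply is lost, almost surely $\cA(t)=\cB(t)$ and this set carries $k$ largest beliefs in every slot.
\end{definition}

The \emph{list rule} acts on an ordered list of the channels. It senses the first $k$ and then regroups the list in the order of the four lines of~\eqref{eq:update}, keeping the old order within each group.

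\begin{lemma}\label{lem:order}
Let the beliefs lie in $[a,b]$. After one slot, each successful channel exceeds each unsensed channel, and each unsensed channel exceeds each failed channel, by at least
\[
\gamma_0\triangleq\min\{b-\tau(b),\ \tau(a)-\tau(\varphi(b))\}>0.
\]
If the first $k$ entries of a list are in decreasing order, and so are the other $N-k$, then the list rule produces a list in decreasing order.
\end{lemma}
\begin{proof}
The map $\tau$ is increasing, $\varphi$ is nondecreasing, and (C1) says that $\varphi(b)<a$.
\end{proof}

Given any past, each value of the current state vector has probability at least $1/C_0$, where $C_0\triangleq\min\{a,1-b\}^{-N}$. The same holds under the stationary law. This gives a fact that we use repeatedly.

\smallskip\noindent\textbf{Comparison principle.} \emph{For an event determined by the states and detector outputs from slot $t$ on, the conditional probability given the past is within a factor $C_0$ of the probability for stationary channels.}

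\section{Analysis of the Cost of Lost Acknowledgements}\label{sec:analysis}

We first price departures from myopic behavior. We then construct a protocol and describe the obstruction that every protocol meets when $k\mid N$. The theorems follow.

\subsection{Auxiliary Value Function and Its Properties}

For $\Omega\in[0,1]^N$, let $W_n(\Omega)$ be the expected utility of the list rule over $n$ slots, started from the list $\Omega$, with the receiver always on the sensed channels. This is the auxiliary value function of~\cite{WCLA}, extended to allow collisions. The rule does not look at the beliefs, so $W_n$ is affine in each entry. Hence exchanging two entries $x$ and $y$ changes $W_n$ by $x-y$ times the change for the entries $1$ and $0$.

\begin{lemma}[Strict exchange]\label{lem:exchange}
For $n\ge1$ and lists $\bx,\bv$ with entries in $[0,1]$ and total length $N-2$,
\[
W_n(\bx,1,0,\bv)-W_n(\bx,0,1,\bv)\ge0 .
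\]
If $\bx$ has length $k-1$, the difference is at least $\kappa$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exchange}.
\end{proof}

Under a myopic protocol without losses, $\Omega(t)^\downarrow$ is a Markov chain. Its kernel $K$ is given by the list rule and does not depend on how ties are broken. The \emph{reset pattern} consists of $2m-1$ slots, with $k$ successes in each odd slot and $k$ plain failures in each even slot. When $k\mid N$, a sorted vector is \emph{locked} if
\[
\omega_{jk}>\omega_{jk+1}\qquad\text{for } 2\le j\le m-1 .
\]
This says that the channels outside the first $k$ split into ranked blocks of size $k$ in only one way.

\begin{lemma}[Reset]\label{lem:reset}
From any sorted vector, the reset pattern has probability at least $c$. However ties are broken, every channel succeeds during the pattern, and the final sorted vector is a fixed vector $\Omega^\circ$. The kernel $K$ has a unique invariant law $\mu$, to which it converges in total variation uniformly and geometrically. Moreover $\mu(\{\Omega^\circ\})>0$, and $\Omega^\circ$ is locked if $k\mid N$.
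\end{lemma}
\begin{proof}
Each slot of the pattern has conditional probability at least $\min\{(1-\epsilon)a,(1-\delta_*)(1-b)\}^k$. A failed channel falls strictly below all unsensed ones, and $\tau$ preserves strict order. So after each even slot the channels not yet used are ahead of all the others, and the $m$ odd slots cover every channel. A success overwrites the belief, so the final vector does not depend on the initial one. Thus $K^{2m-1}(\cdot,\{\Omega^\circ\})\ge c$, which is Doeblin's condition. If $k\mid N$, the last $m-1$ blocks of $\Omega^\circ$ failed in different slots and are therefore strictly ordered.
\end{proof}

On sorted vectors, let $F$ act on the first $k$ entries and put $\psi(\Omega)\triangleq\prod_{i\le k}(1-\epsilon)\omega_i$. Define
\begin{equation}\label{eq:gq}
g\triangleq\int F\,d\mu,\qquad q\triangleq\int\psi\,\mathbf 1\{\text{locked}\}\,d\mu\quad(k\mid N).
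\end{equation}
Both are positive. By Lemma~\ref{lem:reset}, the limit $h(\Omega)\triangleq\lim_n[W_n(\Omega^\downarrow)-ng]$ exists uniformly on $[a,b]^N$, and $|h|\le C$. Define the \emph{regret} of slot $t$ under an arbitrary protocol by
\[
r_t\triangleq g+h(\Omega(t))-\E\big[f(|\cE(t)|)+h(\Omega(t+1))\mid\cG_t\big].
\]
The sum telescopes, so for all $s\ge0$ and $L\ge1$,
\begin{equation}\label{eq:telescope}
\E\Big[\sum_{t=s+1}^{s+L}r_t\,\Big|\,\cG_{s+1}\Big]
=gL-\E\Big[\sum_{t=s+1}^{s+L}f(|\cE(t)|)\,\Big|\,\cG_{s+1}\Big]+O(1).
\end{equation}
Let $D(\Omega,\cA)$ be the sum of the $k$ largest beliefs minus $\sum_{i\in\cA}\omega_i$.

\begin{lemma}[Price of a deviation]\label{lem:regret}
For every protocol,
\[
\kappa D(\Omega(t),\cA(t))+a\Delta_{min}\mathbf 1\{\cA(t)\ne\cB(t)\}\le r_t\le C.
\]
\end{lemma}
\begin{proof}
Write $\Omega=\Omega(t)$ and $\cA=\cA(t)$. List $\cA$ in decreasing order, followed by the other channels in decreasing order. By Lemma~\ref{lem:order}, the value of $W_n$ at this list is $F(\Omega_\cA)+\E[W_{n-1}(\Omega(t+1)^\downarrow)\mid\cG_t]$.

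Now sort the list by adjacent exchanges. By Lemma~\ref{lem:exchange}, each exchange raises $W_n$ by at least $\kappa$ times the increase in the sum of the first $k$ entries. Subtracting $ng$ and letting $n\to\infty$ gives
\[
g+h(\Omega)\ge F(\Omega_\cA)+\E[h(\Omega(t+1))\mid\cG_t]+\kappa D(\Omega,\cA).
\]
The expected utility of the slot is $F(\Omega_\cA)$ with the entries outside $\cB(t)$ replaced by $0$. If $\cA\ne\cB(t)$, this replacement costs at least $a\Delta_{min}$. The upper bound holds because $f$ and $h$ are bounded.
\end{proof}

In particular $R^*\le g$, and a myopic protocol attains $g$ when no reply is lost.

The last ingredient measures how quickly silence becomes implausible. Let $k\mid N$. Under the reference law $\PP_0$ the channels are stationary, and $m$ fixed blocks of size $k$ are sensed cyclically. Let $U^n$ be the string of signals in the first $n$ slots, and let $Z_n$ be the event that no sensed channel succeeds in these slots. Put
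\[
\ell_n(u)\triangleq\PP_0(Z_n\mid U^n=u).
\]

\begin{lemma}[Detection rate]\label{lem:rate}
We have $\ell_n\ge c^n$ and $\ell_{n+n'}(uu')\le C\ell_n(u)\ell_{n'}(u')$. There is a constant $I\in(0,\infty)$ such that $-\frac1n\ln\ell_n(U^n)\to I$ almost surely under $\PP_0$. Moreover,
\begin{equation}\label{eq:I0}
I\ge I_0\triangleq-k\ln\rho\big(\mathrm{diag}(1,\epsilon)\,[p_{ij}]^m\big)>0,
\end{equation}
where $\rho$ is the spectral radius. In the ACK-driven case $I=I_0$.
\end{lemma}
\begin{proof}
With probability at least $c^n$, all sensed channels are bad and produce a prescribed possible string. This gives the first bound. For the second, apply the comparison principle at slot $n+1$ to the numerator and the denominator of $\ell_{n+n'}$.

Relabel the blocks cyclically in each slot. The signals are then a noisy function of a stationary finite Markov chain with positive transition matrix, so they are stationary and ergodic. The sequence $\ln(C\ell_n)$ is subadditive and bounded in absolute value by a multiple of $n$. Kingman's theorem~\cite{Kingman} gives the limit, almost surely and in mean.

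Each channel is sensed every $m$ slots, so $\PP_0(Z_n)$ is within a constant factor of $e^{-I_0n}$. Here $I_0>0$ because $\PP_0(Z_n)\le(1-(1-\epsilon)a)^n$. Since $\E_0\ell_n=\PP_0(Z_n)$, Jensen's inequality gives $I\ge I_0$. In the ACK-driven case $\ell_n=\PP_0(Z_n)$.
\end{proof}

\subsection{A Recovering Protocol and an Obstruction}

In the following protocol each end keeps a list of the channels and uses its first $k$ entries. The transmitter's list carries \emph{nominal} beliefs. These are updated by~\eqref{eq:update}, with every unacknowledged sensed channel counted as failed. Both ends start from the sorted initial list.
\begin{enumerate}
\item \emph{Delivery.} The header gives the receiver the transmitter's list, nominal beliefs and current signals. The receiver applies the list rule to this list, with $\cE(t)$ as the set of successes. If all $k$ packets were delivered, it then breaks one tie:
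\begin{itemize}
\item if $k\nmid N$, it moves the $k$th entry to the front;
\item if $k\mid N$ and the list is not locked, it exchanges entries $jk$ and $jk+1$ for the least $j\in\{2,\dots,m-1\}$ at which they are tied.
\end{itemize}
The receiver adopts the result and sends it as the reply. The transmitter adopts it if the reply arrives.
\item \emph{Silence.} A receiver that gets no packet moves its first $k$ entries to the back. A transmitter that gets no reply applies the list rule with $k$ failures.
\item \emph{Parking (only if $k\mid N$).} Suppose that $n$ slots, with signals $u$, have passed since the last reply or the start. As soon as
\[
\ell_n(u)\le\eta\qquad\text{or}\qquad n\ge L^*\triangleq\Big\lceil\frac{\ln(1/\eta)}{(1-\epsilon)a}\Big\rceil,
\]
the transmitter \emph{parks}: it freezes its list and beliefs until a reply arrives.
\end{enumerate}
The nominal beliefs always stay sorted and in $[a,b]$. Without losses and parking they are the true beliefs, the two ends agree, and the protocol is myopic. In the sensing-aware case the transmitter may reorder a failed block during silence. This does not separate the two ends, because $k\mid N$ and the blocks remain the same sets.

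Call a loss \emph{fatal} if $k\mid N$, all $k$ packets were delivered, and the transmitter was unparked with a locked list. A \emph{reset} is an occurrence of the reset pattern in which the ends agree, the transmitter is unparked and all replies arrive. By Lemma~\ref{lem:reset}, after a reset both ends hold the same list, and both the nominal and the true beliefs equal $\Omega^\circ$.

\begin{lemma}[Recovery]\label{lem:recovery}
Let $\eta$ be small, and condition on the past at the end of a slot. If a non-fatal loss or parking occurred in that slot, the expected time to complete a reset is at most $C$. After a fatal loss it is at most $(1+o(1))\ln(1/\eta)/I$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:upper}.
\end{proof}

We now describe the obstruction for an arbitrary protocol with $k\mid N$. For $\gamma>0$, call slot $s$ \emph{$\gamma$-separated} if two conditions hold:
\begin{itemize}
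\item $\cA(s)=\cB(s)$; we denote this set by $\cC_0$;
\item the other channels split into blocks $\cC_1,\dots,\cC_{m-1}$ of size $k$, such that the beliefs in each block exceed those in the next by more than $\gamma$.
\end{itemize}
Block indices are read modulo $m$. Let $u^*$ be the signal of a successful channel, which is $0$ in the ACK-driven case and $1$ in the sensing-aware case. Consider two scenarios of length $L$.
\begin{itemize}
\item[$\mathsf F$:] In slot $s$ all $k$ channels fail, each with signal $u^*$. For $1\le i\le L$, $X=0$ on $\cC_i$ in slot $s+i$.
\item[$\mathsf S$:] In slot $s$ all $k$ channels succeed and the reply arrives. For $1\le i\le L$, $X=0$ on $\cC_{i-1}$ in slot $s+i$.
\end{itemize}

\begin{lemma}\label{lem:scenario}
In either scenario, suppose that $t\le s+L$ is the first slot after $s$ in which some end does not use the block named in the scenario. Then $\cA(t)\ne\cB(t)$ or $D(\Omega(t),\cA(t))\ge\lambda^m\min\{\gamma,\gamma_0\}$.
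\end{lemma}
\begin{proof}
By Lemma~\ref{lem:order}, from slot $s+1$ up to slot $t$ the blocks are ranked cyclically, with the named block on top. Each gap between consecutive blocks was either inherited from slot $s$, where it exceeded $\gamma$, or created by sensing, with size at least $\gamma_0$. It shrinks by the factor $\lambda$ per slot and is the top gap within $m$ slots.
\end{proof}

Suppose now that all $k$ packets of slot $s$ are delivered and the reply is lost. While silence lasts, the transmitter cannot tell this from $\mathsf F$, and the receiver cannot tell it from $\mathsf S$. We record what they do by two $\cG_s$-measurable objects.
\begin{itemize}
\item The receiver \emph{complies} if, after a full delivery in slot $s$ and no further delivery, it uses $\cC_{i-1}$ in slot $s+i$ for all $i\le L$.
\item $\cD$ is the set of signal strings, read along the schedule $\cC_1,\cC_2,\dots$, on which the transmitter leaves that schedule by slot $s+L$. Here the transmitter has seen $u^*$ on all $k$ channels in slot $s$ and gets no reply from slot $s$ on.
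\end{itemize}
Since $m\ge2$, the blocks $\cC_i$ and $\cC_{i-1}$ are disjoint. By induction on $i$, after such a loss,
\begin{equation}\label{eq:blackout}
\begin{gathered}
\text{if the receiver complies and the signal string is not in $\cD$,}\\
\text{then nothing is delivered in slots $s+1,\dots,s+L$.}
\end{gathered}
\end{equation}

\subsection{Optimal Performance with Lost Acknowledgements}

\begin{theorem}\label{th:struct}
Assume (C1) and (C2), and suppose that exactly one reply is lost.
\begin{enumerate}
\item If $k\nmid N$, there is an ACK-driven myopic protocol that returns to myopic operation in expected time at most $C$, whichever reply is lost.
\item If $k\mid N$, then for every myopic protocol, ACK-driven or sensing-aware, there is an event of positive probability on which losing the reply of slot $2m$ prevents all later deliveries.
\end{enumerate}
\end{theorem}
\begin{proof}
For the first part, use the protocol above, which never parks when $k\nmid N$. No loss is fatal, so Lemma~\ref{lem:recovery} applies. Its proof needs only an upper bound on the probability of further losses.

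For the second part, the first $2m-1$ slots show the reset pattern with positive probability. Slot $s=2m$ is then $\gamma$-separated for some $\gamma>0$. For every $L$, scenario $\mathsf S$ has positive conditional probability, and so has scenario $\mathsf F$ together with any possible signal string. Neither involves a loss. By Lemma~\ref{lem:scenario}, a myopic protocol must almost surely have a complying receiver and $\cD=\emptyset$, for every $L$. A full delivery in slot $s$ has positive probability, and~\eqref{eq:blackout} completes the proof.
\end{proof}

\begin{theorem}\label{th:main}
Assume (C1) and (C2). The following hold for all sufficiently small $\eta>0$.
\begin{enumerate}
\item If $k\nmid N$, then for ACK-driven protocols
\[
c\eta\le g-R^*\le C\eta .
\]
\item If $k\mid N$, then for ACK-driven and for sensing-aware protocols
\[
\max\Big\{c\eta,\ (\Gamma-o(1))\,\eta_k\ln\tfrac1\eta\Big\}\le g-R^*\le(\Gamma+o(1))\,\eta_k\ln\tfrac1\eta+C\eta,
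\qquad \Gamma\triangleq\frac{gq}{I}.
\]
\end{enumerate}
The constants $g$, $q$ and $I$ are those of~\eqref{eq:gq} and Lemma~\ref{lem:rate} for the case considered. The $o(1)$ terms tend to $0$ as $\eta\to0$, uniformly in $(\eta_1,\dots,\eta_k)$.
\end{theorem}
\begin{proof}
Appendix~\ref{app:upper} proves the upper bounds on $g-R^*$ using the protocol above. Appendix~\ref{app:lower} proves the lower bounds.
\end{proof}

\begin{corollary}
Assume (C1) and (C2), and consider ACK-driven protocols. With a block ACK ($\eta_j=\eta$),
\[
g-R^*=\begin{cases}(gq/I_0+o(1))\,\eta\ln(1/\eta),&k\mid N,\\ \Theta(\eta),&k\nmid N.\end{cases}
\]
With independently erased copies of the reply ($\eta_j=\eta^j$), the first formula holds for $k=1$, and the loss is $\Theta(\eta)$ for every $k\ge2$.
\end{corollary}

\subsection{Discussion}

\emph{One channel per slot.} Let $k=1$ and $f(1)=1$. The entries of $\Omega^\circ$ are distinct and stay distinct under $K$, so $q=g$ and $\Gamma=g^2/I$. For example, take $N=2$ and $\epsilon=0$. The myopic policy selects a channel that was good in the previous slot exactly when one exists, so $g=\tau(2\pi-\pi^2)$. In the ACK-driven case,
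\[
\Gamma=\frac{\big(\pi+\lambda\pi(1-\pi)\big)^2}{-\ln\big(1-\pi(1-\lambda^2)\big)} .
\]
For $a=0.2$ and $b=0.8$ this gives $R^*=0.65-(1.095\ldots+o(1))\,\eta\ln(1/\eta)$.

\emph{The miss detection rate.} The rate $\delta$ does not enter the optimality conditions of~\cite{WCLA}, but it governs recovery in the sensing-aware case. If a string $u$ of $n$ slots contains $J$ ones, then $c^n\delta^J\le\PP_0(Z_n,U^n=u)\le\delta^J$ and $c^n\le\PP_0(U^n=u)\le1$. Here $c$ can be taken independent of $\delta\le1/2$. Since $J/n\to k(\pi(1-\epsilon)+(1-\pi)\delta)$, it follows that
\[
I=k\pi(1-\epsilon)\ln(1/\delta)+O(1)\qquad(\delta\to0).
\]
A good detector therefore makes $\Gamma$ small, but $\Gamma$ remains positive for every $\delta>0$.

\emph{Overhead.} The lower bounds allow unlimited headers, while the ACK-driven protocol needs only one header bit. Let the transmitter flip this bit whenever a reply arrives, as in the alternating bit protocol~\cite{BSW}, and let the reply name the delivered channels. At each delivery the receiver learns whether its previous reply arrived. It then knows the transmitter's whole history and can compute its list. The parking rule reduces to a timeout of $\ln(1/\eta)/I_0+O(1)$ slots.

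\emph{Scope.} The results are for a fixed system, and we claim no uniformity in $N$ or in the channel parameters. We do not determine $R^*$ for sensing-aware protocols when $k\nmid N$. In that case a private reordering of a failed block can change later sensing sets, and our myopic benchmark need not be attainable even without losses.

\section{Related Work}\label{sec:related}

Zhao, Tong, Swami and Chen~\cite{ZTSC} formulated decentralized opportunistic access as a partially observed decision problem. Chen, Zhao and Swami~\cite{CZS} use the ACK as the common observation that keeps the two ends together, and they assume that it is error-free. Under this assumption, the round-robin structure of myopic sensing with a noisy detector, and its optimality for two channels, were established in~\cite{ZK,LZK}. For perfect sensing, optimality with any number of positively correlated channels is due to Ahmad \emph{et al.}~\cite{ALJZK} for $k=1$ and to Ahmad and Liu~\cite{AL} for general $k$. The closest work to ours is~\cite{WCLA}, which treats general $k$, imperfect sensing and regular utilities. Lemma~\ref{lem:exchange} adapts its induction, which builds on~\cite{AL}. Later work on this model includes the index policies of Liu, Weber and Zhang~\cite{LWZ}, where the feedback is still reliable.

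Unnikrishnan and Veeravalli~\cite{UV} pointed out that ACK errors break synchronization, and they avoid the problem with a control channel. Mehanna, Sultan and El Gamal~\cite{MSE} maintain a shared belief vector alongside the transmitter's private one in order to preserve synchronization. We know of no published analysis of the optimal loss caused by ACK erasures in this model, or of the role of divisibility.

Several of our tools come from other areas. Parking is the familiar device of letting one party wait while the other searches, as in rendezvous theory~\cite{AW}. Azar \emph{et al.}~\cite{AGLM} study such discovery problems for whitespace channels. The likelihood threshold and the change of measure behind the delay $\ln(1/\eta)/I$ are standard in quickest change detection~\cite{Lai}. The pair of scenarios $\mathsf F$ and $\mathsf S$ is an indistinguishability argument in the spirit of the electronic mail game~\cite{Rubinstein}. In our problem neither the detection rule nor the cost of a false alarm is given in advance. Lemma~\ref{lem:regret} supplies that cost for every possible protocol.

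\section{Conclusion}\label{sec:conclusion}

Under conditions (C1) and (C2), we have determined the order of the loss caused by rare ACK erasures for ACK-driven protocols, and its leading constant for block ACKs when $k$ divides $N$. If $k$ does not divide $N$, the ties in the myopic policy are enough to restore synchronization. If it does, recovery requires giving up exact myopic behavior, and the best compromise with a block ACK costs $(gq/I+o(1))\,\eta\ln(1/\eta)$.

\appendices

\section{Proof of Lemma~\ref{lem:exchange}}\label{app:exchange}

We follow the induction of~\cite{WCLA}, keeping track of the margin $\kappa$ and allowing collisions. We avoid the symmetry of $W_n$ in its first $k$ entries that is used there. That symmetry can fail when $\epsilon>0$, because failed channels keep their relative order.

Put $G\triangleq\Delta_{max}/(1-(1-\epsilon)\lambda)$. We prove the lemma together with
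\begin{align}
W_n(\bv,x)-W_n(x,\bv)&\le(1-x)\Delta_{max},\label{eq:rot}\\
W_n(1,\bv,0)-W_n(0,\bv,1)&\le G,\label{eq:swap}
\end{align}
for all entries in $[0,1]$. For $W_0=0$, these two bounds and the nonnegativity in the lemma are trivial. Assume them for $w\triangleq W_{n-1}$. Then, on lists with entries in $[a,b]$,
\begin{equation}\label{eq:move}
\text{moving an entry $b$ forward or an entry $a$ backward does not decrease $w$.}
\end{equation}

In each comparison we condition on the outcomes of the sensed channels other than those set to $0$ or $1$. These produce a list $\bP$ of successes (all entries $b$), a list $\bQ$ of plain failures, and a list $\bZ$ of collisions (all entries $a$). Let $\bF$ be the updated list of the remaining unsensed channels, and put $\by\triangleq(\bP,\bF,\bQ,\bZ)$. An entry $1$ becomes $b$ and an entry $0$ becomes $a$. A sensed $1$ joins $\bP$ with probability $1-\epsilon$ and joins $\bQ$ otherwise. A sensed $0$ joins $\bQ$ or $\bZ$.

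\emph{The exchange inequality.} If both exchanged entries are unsensed, use~\eqref{eq:move}. If both are sensed, the immediate utilities are equal. The next lists then coincide unless both channels are plain failures, in which case~\eqref{eq:move} applies again.

It remains to treat $\bx$ of length $k-1$. The immediate utilities differ by at least $\Delta_{min}$. The list $(\bx,0,1,\bv)$ becomes $(b,\by,a)$. The list $(\bx,1,0,\bv)$ becomes $(b,\bP,a,\bF,\bQ,\bZ)$ with probability $1-\epsilon$, and $(\bP,a,\bF,\bQ,b,\bZ)$ otherwise. By~\eqref{eq:move} and the induction hypothesis,
\begin{align*}
w(b,\bP,a,\bF,\bQ,\bZ)&\ge w(a,b,\by)\ge w(b,\by,a)-(1-a)\Delta_{max},\\
w(\bP,a,\bF,\bQ,b,\bZ)&\ge w(a,\by,b)\ge w(b,\by,a)-\lambda G .
\end{align*}
So the difference is at least $\Delta_{min}-(1-\epsilon)(1-a)\Delta_{max}-\epsilon\lambda G=\kappa$.

\emph{Proof of~\eqref{eq:rot}.} Both sides are affine in $x$. For $x=1$ the bound follows from the exchange inequality just proved. For $x=0$, affinity lets us assume $v_k\in\{0,1\}$. By~\eqref{eq:move}, the continuation value of $(0,\bv)$ is at least $w(\bP,\tau(v_k),\bF,a,\bQ,\bZ)$.

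If $v_k=1$, the continuation value of $(\bv,0)$ is at most this quantity, again by~\eqref{eq:move}. The immediate utilities differ by at most $\Delta_{max}$.

If $v_k=0$, the immediate utilities are equal. The continuation values differ by at most
\[
w(\bP,\bF,a,\bQ,\bZ,a)-w(a,\bP,\bF,a,\bQ,\bZ)\le(1-a)\Delta_{max}.
\]

\emph{Proof of~\eqref{eq:swap}.} The continuation value of $(0,\bv,1)$ is at least $w(\bP,\bF,a,b,\bQ,\bZ)$, which is at least $w(a,\by,b)$. With probability $\epsilon$, the list $(1,\bv,0)$ becomes exactly $(\bP,\bF,a,b,\bQ,\bZ)$. Otherwise it becomes $(b,\bP,\bF,a,\bQ,\bZ)$, whose value is at most $w(b,\by,a)$. The difference is therefore at most $\Delta_{max}+(1-\epsilon)\lambda G=G$. \hfill$\square$

\section{Proof of Lemma~\ref{lem:recovery} and of the Upper Bounds in Theorem~\ref{th:main}}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:recovery}}

Say that the ends \emph{meet} in a slot if $\cA(t)\cap\cB(t)\ne\emptyset$. A meeting produces a delivery with conditional probability at least $(1-\epsilon)a$.

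\emph{Step 1: the ends meet after a non-fatal loss.} Let the loss occur in slot $s$, with the transmitter unparked and holding the list $(c_1,\dots,c_N)$. Extend all lists periodically, and suppose for now that silence follows and the transmitter does not park. In slot $s+i$ the transmitter uses positions $ik+1,\dots,(i+1)k$ of its list. The receiver uses positions $(i-1)k+1,\dots,ik$ of its new list. There are three cases.
\begin{itemize}
\item Fewer than $k$ packets were delivered. Both ends use $c_{k+1}$ in slot $s+1$.
\item All $k$ were delivered and $k\nmid N$. The channel $c_k$ has position $N+1$ for the receiver, who uses it in slot $s+\lfloor N/k\rfloor+1$. It has position $N+k$ for the transmitter, who uses it in slot $s+\lceil N/k\rceil$. These slots coincide because $k\nmid N$.
\item All $k$ were delivered, $k\mid N$, and entries $jk$ and $jk+1$ were exchanged. Both ends use $c_{jk+1}$ in slot $s+j$.
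\end{itemize}
Both schedules repeat after $N$ slots, so the meeting recurs every $N$ slots. A silent receiver visits every channel in any $N$ consecutive slots, so it also meets a parked transmitter that often.

Consequently, after a non-fatal loss, after parking, or after a reply arrives, any $2N$ consecutive slots before the next delivery contain a meeting. In these three situations the expected time to the next delivery is at most $C$.

\emph{Step 2: time to the next reply.} From any situation the expected time to a delivery is at most $L^*+C$. Indeed, if $k\mid N$ the transmitter parks within $L^*$ silent slots, and if $k\nmid N$ Step~1 always applies. For $\eta\le1/2$, the expected time until a reply arrives is thus at most $2(L^*+C)$. In the three situations of Step~1 it is at most $C+2\eta(L^*+C)$, which is bounded. (For $k\nmid N$, omit $L^*$.)

\emph{Step 3: time to a reset.} Start a trial just after a reply arrives, and end it when $m$ more replies have arrived. Its conditional expected length is at most $C$. For small $\eta$, one silent slot cannot trigger parking, since $\ell_1\ge c$. The trial is therefore a reset with conditional probability at least $c$. Repeating trials gives a reset in expected time at most $C$. This proves the first assertion.

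\emph{Step 4: a fatal loss.} The ends use disjoint blocks until the transmitter parks. Fix $\xi\in(0,I)$ and let $n=\lceil\ln(1/\eta)/(I-\xi)\rceil$. Let $u'$ be the signal string along the transmitter's schedule in the $n$ slots after the loss. By Lemma~\ref{lem:rate}, the transmitter has parked by then if $C\ell_n(u')\le\eta$. By that lemma and the comparison principle, this holds with conditional probability $1-o(1)$, uniformly in the past. The transmitter parks within $L^*=O(\ln(1/\eta))$ slots in any case. Since $\xi$ is arbitrary, the expected time to park is at most $(1+o(1))\ln(1/\eta)/I$. The first assertion then applies. \hfill$\square$

\subsection{Proof of the Upper Bounds}

Divide time into cycles, each ending with the first reset contained in it. Up to a relabeling of the channels, the cycles after the first are independent and identically distributed. By the arguments above, all cycles have finite mean length. The renewal-reward theorem gives
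\begin{equation}\label{eq:renewal}
g-R=\frac{\E\sum_{t\in\text{cycle}}\big(g-f(|\cE(t)|)\big)}{\E[\text{cycle length}]} .
\end{equation}

Couple a cycle with an \emph{ideal} cycle that has the same channels and detector outputs, but no losses and no parking. The ideal length $T_0$ has a finite mean $M$ that does not depend on $\eta$. For bounded measurable $\chi$, the ideal cycle satisfies
\[
\E\sum_{t\le T_0}\chi(\Omega(t)^\downarrow)=M\int\chi\,d\mu .
\]
In particular, its numerator in~\eqref{eq:renewal} is zero.

The two cycles agree until the first \emph{incident}, meaning a loss or parking. The first incident is a loss with probability at most $\eta M$. If $k\mid N$, it is a fatal loss with probability at most $\eta_kqM$, as we see by taking $\chi=\psi\mathbf 1\{\text{locked}\}$.

To bound the probability that it is parking, let $\sigma$ be the first $n$ with $\ell_n\le\eta$. Then
\[
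\sum_n\PP_0(Z_n,\ \sigma=n)=\sum_n\E_0[\ell_n;\ \sigma=n]\le\eta,
\qquad
\PP_0(Z_{L^*})\le(1-(1-\epsilon)a)^{L^*}\le\eta .
\]
By the comparison principle, the silence following a given reply of the ideal system would trigger parking with probability at most $2C_0\eta$. At most $T_0$ slots of the ideal cycle follow a reply. So the first incident is parking with probability at most $2C_0\eta M$.

After an incident, the rest of the real cycle contributes at most $g$ per slot to the numerator, because $f\ge0$. Its expected length is bounded by Lemma~\ref{lem:recovery}. The rest of the ideal cycle has conditional expected length at most $C$, by Lemma~\ref{lem:reset}, and contributes at least $-f(k)$ per slot. The real numerator is therefore at most
\[
g\cdot\eta_kqM\cdot(1+o(1))\frac{\ln(1/\eta)}{I}+C\eta ,
\]
where the first term is absent if $k\nmid N$. The denominator is at least $\E[T_0;\text{ no incident}]=M-o(1)$. Substituting in~\eqref{eq:renewal} proves both upper bounds. \hfill$\square$

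\section{Proof of the Lower Bounds in Theorem~\ref{th:main}}\label{app:lower}

\subsection{The Linear Bound}

Let $\eta=\eta_j\le1/2$. We show that $\E[r_s+r_{s+1}\mid\cG_s]\ge c\eta$ for every protocol and every slot $s$. By~\eqref{eq:telescope}, this gives $g-R\ge c\eta/2$.

If $\cA(s)\ne\cB(s)$, use Lemma~\ref{lem:regret}. Otherwise write $\cA=\cA(s)$. For each $\cE\subseteq\cA$, there is conditional probability at least $c$ that $\cE$ is the set of successes and all $k$ signals equal $u^*$. Let $\cA'$ be the transmitter's next set after these signals and no reply.

Suppose that $\cA'=\cA$. The outcome $\cE=\emptyset$ then gives $D\ge\gamma_0$ in slot $s+1$, by Lemma~\ref{lem:order}, and we are done.

Otherwise choose $i\in\cA\setminus\cA'$ and a set $\cE\ni i$ of size $j$. Let $\cB'$ be the receiver's next set after this outcome. It does not depend on whether the reply arrives.
\begin{itemize}
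\item If $i\in\cB'$, losing the reply gives $\cA(s+1)\ne\cB(s+1)$. The outcome and the loss together have probability at least $c\eta$.
\item If $i\notin\cB'$, suppose that the reply arrives, which together with the outcome has probability at least $c/2$. Either the ends disagree in slot $s+1$, or both omit $i$. In the latter case $D\ge\gamma_0$, because $i$ has belief $b$ and all channels outside $\cE$ have belief at most $b-\gamma_0$.
\end{itemize}
In both cases Lemma~\ref{lem:regret} gives the claim.

\subsection{The Logarithmic Bound}

Let $k\mid N$. Take any sequence of loss vectors with $\eta\to0$ and $\eta_k>0$, and any corresponding sequence of protocols. We must show that
\[
\liminf\frac{g-R}{\eta_k\ln(1/\eta)}\ge\Gamma .
\]
We may pass to subsequences and assume $g-R=O(\eta\ln(1/\eta))$. By~\eqref{eq:telescope}, we can choose horizons $T\ge1/\eta$ such that
\[
\bar r\triangleq\frac1T\sum_{t\le T}\E r_t\le g-R+\eta_k .
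\]
Fix small $\gamma,\xi>0$ and put
\[
L\triangleq\Big\lfloor\frac{\ln(1/\eta)}{I+2\xi}\Big\rfloor .
\]
Note that $L/T\to0$. A bar over $\PP$ or $\E$ denotes an additional average over $s\in\{1,\dots,T-L\}$.

\emph{Step 1: separated slots occur as often as under the myopic policy.} Pass to a subsequence along which the averaged law of $(\Omega(s),\cA(s))$ converges weakly to a law $\nu$. Since $\bar r\to0$, Lemma~\ref{lem:regret} shows that $D=0$ holds $\nu$-almost surely, and that $\bar\PP(\cA(s)\ne\cB(s))\to0$.

Let $\chi$ be a continuous function on sorted vectors. The conditional mean of $\chi(\Omega(s+1)^\downarrow)$ is a continuous function of $(\Omega(s),\cA(s))$, and it equals $K\chi(\Omega(s)^\downarrow)$ where $D=0$. Also
\[
\bar\E\big[\chi(\Omega(s+1)^\downarrow)-\chi(\Omega(s)^\downarrow)\big]\to0,
\]
because the sum over $s$ telescopes. So the law of $\Omega^\downarrow$ under $\nu$ is $K$-invariant, and it equals $\mu$ by Lemma~\ref{lem:reset}.

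Put $\psi_s\triangleq\prod_{i\in\cA(s)}(1-\epsilon)\omega_i(s)$. The gap condition in the definition of a $\gamma$-separated slot is an open condition on $(\Omega(s),\cA(s))$. Weak convergence therefore gives
\begin{equation}\label{eq:freq}
\liminf\bar\E\big[\psi_s\mathbf 1\{s\text{ is $\gamma$-separated}\}\big]\ge
q_\gamma\triangleq\int\psi\,\mathbf 1\{\omega_{jk}-\omega_{jk+1}>\gamma,\ 2\le j\le m-1\}\,d\mu .
\end{equation}
Moreover $q_\gamma\uparrow q$ as $\gamma\downarrow0$.

\emph{Step 2: few of these slots are guarded against a loss.} Call a $\gamma$-separated slot $s$ \emph{guarded} if the receiver does not comply or $\PP_0(U^L\in\cD)\ge\xi$. This is a $\cG_s$-measurable event.

By Lemma~\ref{lem:rate}, for large $L$ we have $\ell_L\ge e^{-(I+\xi)L}$ outside a set of strings of $\PP_0$-probability $\xi/2$. So every set $\cD'$ of strings with $\PP_0(U^L\in\cD')\ge\xi$ satisfies
\begin{equation}\label{eq:change}
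\PP_0(Z_L,\ U^L\in\cD')=\E_0[\ell_L;\ U^L\in\cD']\ge\tfrac\xi2\,e^{-(I+\xi)L}.
\end{equation}
If the receiver does not comply, some end leaves the schedule in scenario $\mathsf S$. If the signal string lies in $\cD$, some end leaves the schedule in scenario $\mathsf F$. In each scenario the outcome required in slot $s$ has conditional probability at least $c$.

Apply~\eqref{eq:change} with $\cD'$ equal to the set of all strings in the first case, and with $\cD'=\cD$ in the second. The comparison principle and Lemmas~\ref{lem:scenario} and~\ref{lem:regret} then give, for guarded $s$,
\[
\E\Big[\sum_{t=s+1}^{s+L}r_t\,\Big|\,\cG_s\Big]\ge c_{\gamma,\xi}\,e^{-(I+\xi)L},
\]
with $c_{\gamma,\xi}>0$ independent of $\eta$. Regrets are nonnegative, and each $r_t$ appears in at most $L$ such sums. Hence
\begin{equation}\label{eq:guarded}
\bar\PP(s\text{ is guarded})=O\big(L\,\bar r\,e^{(I+\xi)L}\big)=O\big(\eta^{\xi/(I+2\xi)}\ln^2(1/\eta)\big)\to0 .
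\end{equation}

\emph{Step 3: an unguarded loss costs about $gL$.} Let $\Lambda_s\in\cG_{s+1}$ be the event that $s$ is $\gamma$-separated and not guarded, all $k$ packets of slot $s$ are delivered, and the reply is lost. By~\eqref{eq:freq} and~\eqref{eq:guarded},
\[
\bar\PP(\Lambda_s)\ge\eta_k(q_\gamma-o(1)).
\]
On $\Lambda_s$ the receiver complies. By the comparison principle, the signal string lies in $\cD$ with conditional probability at most $C_0\xi$. So~\eqref{eq:blackout} and~\eqref{eq:telescope} give
\[
\E\Big[\sum_{t=s+1}^{s+L}r_t\,\Big|\,\cG_{s+1}\Big]\ge(g-C\xi)L-C\qquad\text{on }\Lambda_s .
\]

It remains to account for overlapping windows. Let $n_t$ be the number of $s\in[t-L,t-1]$, with $1\le s\le T-L$, for which $\Lambda_s$ occurs. Each $\Lambda_s$ has conditional probability at most $\eta_k$ given $\cG_s$, so $\E\binom{n_t}{2}\le L^2\eta_k^2$. Since $n_t\le1+\binom{n_t}{2}$ and $0\le r_t\le C$,
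\[
\sum_{s\le T-L}\E\Big[\mathbf 1_{\Lambda_s}\sum_{t=s+1}^{s+L}r_t\Big]=\sum_{t\le T}\E[n_tr_t]\le T\bar r+CTL^2\eta_k^2 .
\]
Combining the last three displays, we obtain
\[
g-R+\eta_k\ \ge\ \bar r\ \ge\ \eta_k(q_\gamma-o(1))\big((g-C\xi)L-C\big)-CL^2\eta_k^2 .
\]
Divide by $\eta_k\ln(1/\eta)$ and let $\eta\to0$. The lower limit is at least $q_\gamma(g-C\xi)/(I+2\xi)$. Letting $\xi\downarrow0$ and $\gamma\downarrow0$ gives $gq/I=\Gamma$. \hfill$\square$

\begin{thebibliography}{99}
\bibitem{WCLA} K. Wang, L. Chen, Q. Liu and K. Al Agha, ``On optimality of myopic sensing policy with imperfect sensing in multi-channel opportunistic access,'' arXiv:1202.0477, 2012.
\bibitem{CZS} Y. Chen, Q. Zhao and A. Swami, ``Joint design and separation principle for opportunistic spectrum access in the presence of sensing errors,'' \emph{IEEE Trans. Inf. Theory}, vol.~54, no.~5, 2008.
\bibitem{ZK} Q. Zhao and B. Krishnamachari, ``Structure and optimality of the myopic policy in opportunistic access with noisy observations,'' arXiv:0802.1379, 2008.
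\bibitem{UV} J. Unnikrishnan and V. V. Veeravalli, ``Algorithms for dynamic spectrum access with learning for cognitive radio,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~2, 2010.
\bibitem{Kingman} J. F. C. Kingman, ``The ergodic theory of subadditive stochastic processes,'' \emph{J. Roy. Statist. Soc. B}, vol.~30, no.~3, 1968.
\bibitem{BSW} K. A. Bartlett, R. A. Scantlebury and P. T. Wilkinson, ``A note on reliable full-duplex transmission over half-duplex links,'' \emph{Commun. ACM}, vol.~12, no.~5, 1969.
\bibitem{ZTSC} Q. Zhao, L. Tong, A. Swami and Y. Chen, ``Decentralized cognitive MAC for opportunistic spectrum access in ad hoc networks: A POMDP framework,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~25, no.~3, 2007.
\bibitem{LZK} K. Liu, Q. Zhao and B. Krishnamachari, ``Dynamic multichannel access with imperfect channel state detection,'' \emph{IEEE Trans. Signal Process.}, vol.~58, no.~5, 2010.
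\bibitem{ALJZK} S. H. A. Ahmad, M. Liu, T. Javidi, Q. Zhao and B. Krishnamachari, ``Optimality of myopic sensing in multichannel opportunistic access,'' \emph{IEEE Trans. Inf. Theory}, vol.~55, no.~9, 2009.
\bibitem{AL} S. H. A. Ahmad and M. Liu, ``Multi-channel opportunistic access: A case of restless bandits with multiple plays,'' arXiv:0910.1954, 2009.
\bibitem{LWZ} K. Liu, R. Weber and C. Zhang, ``Low-complexity algorithm for restless bandits with imperfect observations,'' arXiv:2108.03812, 2021.
\bibitem{MSE} O. Mehanna, A. Sultan and H. El Gamal, ``Cognitive MAC protocols for general primary network models,'' arXiv:0907.4031, 2009.
\bibitem{AW} E. J. Anderson and R. R. Weber, ``The rendezvous problem on discrete locations,'' \emph{J. Appl. Probab.}, vol.~27, no.~4, 1990.
\bibitem{AGLM} Y. Azar, O. Gurel-Gurevich, E. Lubetzky and T. Moscibroda, ``Optimal whitespace synchronization strategies,'' arXiv:1006.3334, 2010.
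\bibitem{Lai} T. L. Lai, ``Information bounds and quick detection of parameter changes in stochastic systems,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~7, 1998.
\bibitem{Rubinstein} A. Rubinstein, ``The electronic mail game: Strategic behavior under `almost common knowledge','' \emph{Amer. Econ. Rev.}, vol.~79, no.~3, 1989.
\end{thebibliography}

\end{document}
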